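# The cost of estimation from distribution functions, with applications to copulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Many multivariate models have a distribution function that is easy to evaluate and a density that is not. We determine how far methods based on the distribution function can replace likelihood. For a class of regular one-parameter copula models in dimension $m$, the minimax mean squared error from $n$ observations and $q$ exact, adaptively placed evaluations of the copula is asymptotic to $1/\min(n,q/2^m)$. This holds uniformly in $m$ whenever the minimum grows faster than $\log n$. Inclusion–exclusion on a subsample is therefore optimal, including the constant. We then show that having a formula for the copula does not remove the obstacle. Every model that can be simulated is equivalent, up to arbitrarily small error and through efficient transformations of the data, to a copula model with a closed-form distribution function and a positive Lipschitz density. It follows that one-way functions exist if and only if there are explicit linear copula models in which mean squared error $1/n$ is attainable but no polynomial-time estimator improves on a constant. Hardness also holds for extreme-value copulas and, under the noisy parity assumption, for a product of two copulas with explicit densities.

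## 1 Introduction

In many multivariate models the cumulative distribution function (CDF) is cheap and the density is expensive. Standard examples are products of copulas (Khoudraji 1995; Liebscher 2008), cumulative distribution networks (Huang and Frey 2011; Silva 2015) and max-stable distributions (Castruccio et al. 2016). In dimension $m$, inclusion–exclusion always recovers the probability of a small box around an observation, but it takes $2^m$ values of the CDF. It is natural to avoid this cost by fitting the CDF itself.

That idea goes back to Wolfowitz (1957) and was developed for copulas by Tsukahara (2005) and Eguchi and Kato (2025). Okhrin and Zografos (2026) prove consistency and asymptotic normality for a cumulative power criterion with a fixed integration measure. They leave open the choice of the power, the choice of the measure, and integration in higher dimensions. One question lies behind all three. Can a general method based on the CDF recover the accuracy of likelihood at a cost that is moderate in $m$?

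We give two negative answers. The first is unconditional and concerns all estimators that access the model by evaluating its CDF. In the worst case, $q$ evaluations recover the Fisher information of $q/2^m$ observations and no more (Theorem 1). The second concerns estimators that may also exploit a formula for the CDF. We show that closed-form copula models contain a copy of every model that can be simulated (Theorem 2). Polynomial-time estimation can therefore fail completely in them, and it does so precisely if one-way functions exist (Theorem 3).

Both answers come from one construction: a curve of $2\times2$ matrices of rank at most one whose derivative is close to plus or minus the identity. The CDF is built from the curve and the density from its derivative. In $m$ coordinates, a value of the CDF involves a matrix of rank one, while a value of the density involves a matrix of rank $2^m$.

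The closest earlier results concern computation rather than estimation. The permanent is a mixed derivative of a product of linear forms, and it is #P-hard (Valiant 1979). Pratt (2019), using Ranestad and Schreyer (2011), shows that computing the mixed derivative of a black-box form of degree $m$ exactly takes $2^{m-1}$ evaluations. Vybíral (2020), proving a conjecture of Novak (1999), obtains the lower bound $1-q2^{-m}$ for the squared error of integrating trigonometric polynomials. Our rank inequality (A7) is of the same kind as his. These results do not bound statistical risk. An estimator needs no individual density value, may share evaluations among observations, and may learn about the model from the data. In the other direction, Broadrick et al. (2024) convert CDFs to densities or mass functions efficiently when they are given by multilinear or decomposable circuits. Theorem 3 shows that some such restriction is needed if one-way functions exist.

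Section 2 defines the two classes of estimators, and Section 3 states the main results. Section 4 treats standard copula constructions, ranks and the cumulative power criterion. Section 5 concludes. All proofs are in Appendix A.

## 2 Estimation from a distribution function

### 2.1 From cumulative criteria to general estimators

Let $U_1,\ldots,U_n$ be independent observations from a copula $C_\theta$ on $[0,1]^m$, and write $\Pi(u)=u_1\cdots u_m$. Until Section 4.2 the margins are known, which only strengthens lower bounds. With $C_n$ the empirical CDF, the estimator of Okhrin and Zografos (2026) minimizes
$$
\int\Big\{C_\theta^{1+a}-\Big(1+\frac1a\Big)C_\theta^{a}\,C_n\Big\}\,d\mu \tag{1}
$$
for a power $a>0$ and a finite measure $\mu$. In practice the integral is a sum over finitely many nodes. We retain only this last feature.

A **$q$-node estimator** receives the sample and an independent random seed. It chooses nodes $u^{(1)},\ldots,u^{(q)}\in[0,1]^m$ one at a time. At a node $u$ it is told, without error, the whole function $\theta\mapsto C_\theta(u)$. Each node, and the final estimate, may be any measurable function of the sample, the seed and the earlier answers. Computation is free.

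This class contains every quadrature implementation of (1), including those with data-driven $a$ and $\mu$. It also contains less obvious procedures. For example, a Farlie–Gumbel–Morgenstern copula has the form $\Pi(u)P(\mathbf 1-u)$ with $P$ multilinear, and its density is $P(\mathbf 1-2u)$. Along any line, $P$ has degree at most $m$. Thus $m+1$ nodes give a density value by extrapolation, although the family has $2^m-m-1$ parameters. High-order interactions and tiny CDF values do not by themselves force many nodes.

### 2.2 Explicit models and polynomial-time estimators

A sequence of copula models $\{C_{k,\theta}:\theta\in[0,1]\}$, $k\ge10$, is **explicit** if the following hold.

- Its dimension is bounded by a polynomial in $k$.
- For rational $\theta$ and $u$, the value $C_{k,\theta}(u)$ can be computed exactly in polynomial time.
- For rational $\theta$, the first $t$ binary digits of all coordinates of a draw can be generated in polynomial time, with total variation error at most $2^{-k}$.

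Here time is measured in $k$, $t$ and the lengths of the rational inputs. The sequence is **linear** if $C_{k,\theta}=(1-\theta)C_{k,0}+\theta C_{k,1}$. A **polynomial-time estimator** is a randomized algorithm that reads leading digits of the observations and stops in time polynomial in $k+n$. It may be designed for the particular sequence of models.

A one-way function is a polynomial-time function that no randomized polynomial-time algorithm can invert on a random input with non-negligible probability. We use two known results.

- If one-way functions exist, there is a polynomial-time map $G:\{0,1\}^k\to\{0,1\}^{2k}$ whose output on a uniform input is computationally indistinguishable from a uniform string (Håstad et al. 1999).
- If two polynomial-time samplable sequences of distributions are computationally indistinguishable while their total variation distance stays bounded away from zero, then one-way functions exist (Goldreich 1990).

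## 3 Minimax risk and computational hardness

Throughout, $K$ denotes an absolute constant that may change between occurrences. The constants in $O(\cdot)$ are also absolute.

### 3.1 The exact number of nodes

Fix $m\ge2$, $\varepsilon\in(0,1)$ and $n\ge\varepsilon^{-2}$. Put
$$
B=12\sqrt{\log n},\qquad \delta=\varepsilon/B,\qquad \Lambda=10^4B\,n^{4/m}m^6\varepsilon^{-5}.
$$
Let $\mathcal S$ consist of the functions $s:[0,1]^m\to\mathbb R$ that satisfy the following conditions.

**(S1)** $\int_0^1s(u)\,du_j=0$ for every $j$ and all values of the other coordinates.

**(S2)** $|s(u)|\le B$ and $|s(u)-s(v)|\le\Lambda\|u-v\|_\infty$.

**(S3)** $|\int s^2-1|\le1/n$.

Each $s\in\mathcal S$ defines a copula model
$$
C_\theta(u)=\Pi(u)+\theta H(u),\qquad H(u)=\int_{[0,u]}s,\qquad|\theta|\le\delta. \tag{2}
$$
Its density $1+\theta s$ lies between $1-\varepsilon$ and $1+\varepsilon$, and its Fisher information is $1+O(\varepsilon)$. If $n\le2^m$, then $\Lambda\le Km^7\varepsilon^{-5}$, so the densities have no exponentially fine features. Define
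$$
R(n,m,q)=\inf_{\widehat\theta}\ \sup_{s\in\mathcal S}\ \sup_{|\theta|\le\delta}E_{s,\theta}(\widehat\theta-\theta)^2,
$$
where the infimum is over $q$-node estimators. The function $s$ is not a statistical nuisance parameter. It specifies the model, and the estimator can query that model exactly.

**Theorem 1 (Minimax risk with $q$ nodes).** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for all $\varepsilon\le\varepsilon_0$, $m\ge2$, $n\ge\varepsilon^{-2}$ and $q\ge0$. With $N=\min(n,q/2^m)$,*
$$
\frac{1-K\varepsilon}{N+\pi^2\delta^{-2}}\ \le\ R(n,m,q)\ \le\ \frac{1+K\varepsilon}{\lfloor N\rfloor}. \tag{3}
$$
*In particular, $R(n,m,q)=\{1+O(\varepsilon)\}/N$ whenever $N\ge\varepsilon^{-3}\log n$.*

The proof is in Appendix A.2. The upper bound applies inclusion–exclusion to $\lfloor N\rfloor$ observations and discards the rest. The lower bound shows that no other use of the nodes, or of the discarded observations, improves even the leading constant.

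Taking $\varepsilon=(\log n/n)^{1/3}$ gives the best efficiency that $q$ nodes can guarantee:
$$
\frac1{nR(n,m,q)}=\min\Big(1,\frac{q}{n2^m}\Big)+O\Big\{\Big(\frac{\log n}n\Big)^{1/3}\Big\},
$$
uniformly in $m$ and $q$. The lower bound also allows the estimator to request a mixed derivative of the CDF in $j$ distinct coordinates at the price of $2^j$ nodes.

### 3.2 Closed-form copulas and simulators

The least favorable models in Theorem 1 have very long descriptions. One might hope that a short formula for the CDF can always be exploited. The next result shows that, in general, such a formula is worth no more than the ability to simulate.

A **simulator** is a Boolean circuit with $\ell$ wires and $d$ outputs, whose gates have at most two inputs. Its input bits are independent, and input $v$ equals one with probability $\pi_v(\theta)$. The parameter set is arbitrary. Let $P_\theta$ be the law of the output $Y\in\{0,1\}^d$. Every polynomial-time sampling algorithm has this form, with the digits of $\theta$ as degenerate inputs.

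**Theorem 2 (Universality of closed-form copulas).** *Given a simulator and an integer $r\ge2$, one can construct in polynomial time a copula model $\{C_\theta\}$ of dimension $m=d\ell(5\ell+r+1)$ with the following properties.*

1. *The value $C_\theta(u)$ is given by formula (A9), which is affine in each $\pi_v(\theta)$. It uses $O(m)$ arithmetic operations and evaluations of univariate splines. The splines have rational coefficients and polynomially many rational knots.*
2. *Every $C_\theta$ has a strictly positive Lipschitz density.*
3. *There is a randomized map $\mathcal E:\{0,1\}^d\to[0,1]^m$ such that, for every $\theta$ and $Y\sim P_\theta$, the law of $\mathcal E(Y)$ is within $2^{1-r}$ of $C_\theta$ in total variation.*
4. *There is a map $\mathcal D$ such that $\mathcal D\{\mathcal E(y)\}$ is either $y$ or an erasure symbol. The erasure probability is at most $1/r$ and does not depend on $y$.*

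*The maps $\mathcal E$ and $\mathcal D$ do not depend on $\theta$. Both can be implemented in polynomial time, to any polynomial number of digits and with exponentially small error probability.*

The proof is in Appendix A.3. Parts 3 and 4 convert an estimator for either model into an estimator for the other, at polynomial cost. Hence a method that is fast and accurate for all closed-form copula models would be fast and accurate for all simulator-based models.

**Theorem 3 (Hardness and one-way functions).** *One-way functions exist if and only if there is an explicit linear sequence of copula models with both of the following properties.*

*(i) For all $k$ and $n$, some estimator has mean squared error at most $1/n$ at every $\theta\in[0,1]$. The number of digits that it reads from each coordinate is bounded by a polynomial in $k$.*

*(ii) For every polynomial $n(k)$ and every polynomial-time estimator using $n(k)$ observations,*
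$$
\liminf_{k\to\infty}\ \max_{\theta\in\{0,1\}}E_{k,\theta}(\widehat\theta-\theta)^2\ \ge\ \frac14 .
$$

*When such models exist, they can be chosen to have strictly positive Lipschitz densities.*

The proof is in Appendix A.4. The value $1/4$ is the maximum risk of the constant estimator $1/2$. If the densities could be evaluated at the observations, the frequency of the event $\{c_{k,1}>c_{k,0}\}$ would separate the two endpoints, and (ii) would fail. The difficulty is therefore specific to having the CDF in place of the density.

Pseudorandomness is a classical source of hard inference problems; see Kearns et al. (1994). The new point is that hardness survives an exactly computable multivariate CDF.

## 4 Copula constructions and related estimators

### 4.1 Extreme-value copulas and products

Intractable densities commonly arise from taking maxima. The gap occurs within both of the usual constructions of this kind.

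**Proposition 4 (Extreme-value copulas).** *Suppose that one-way functions exist. There is a sequence of extreme-value copula models of polynomial dimension, indexed by $\theta\in[0,1]$, whose stable tail dependence functions are exactly computable at rational arguments in polynomial time. Property (ii) of Theorem 3 holds for them, although some estimator has mean squared error at most $1/n+16/k^2$ at every $\theta$.*

For products we use a more specific assumption. Let $\Gamma$ be a uniformly random binary $k^2\times k$ matrix and let $x$ be uniform on $\{0,1\}^k$. Let $z$ have independent entries that equal one with probability $1/4$. The **noisy parity assumption** (Blum et al. 1994) states that $(\Gamma,\Gamma x\oplus z)$ is computationally indistinguishable from $\Gamma$ paired with an independent uniform vector. We disregard the event, of probability at most $k^22^{-k}$, that $\Gamma$ has a zero row.

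Give each nonzero entry $e$ of $\Gamma$ its own $k$ pairs of coordinates $u_{e1},\ldots,u_{ek}\in[0,1]^2$. Put
$$
g_0(v,v')=\min(2v,1)\max(2v'-1,0),\qquad g_1(v,v')=g_0(v',v),\qquad f_e^\pm=\prod_{t=1}^k\frac{g_0(u_{et})\pm g_1(u_{et})}2 .
$$
Define two checkerboard copulas by
$$
C^{(1)}=\prod_{j}\frac12\Big\{\prod_{e\in\text{column }j}(f_e^++f_e^-)+\prod_{e\in\text{column }j}(f_e^+-f_e^-)\Big\},
$$
$$
C^{(2)}_\theta=\prod_i\Big\{\prod_{e\in\text{row }i}f_e^++\theta\prod_{e\in\text{row }i}f_e^-\Big\}.
$$
Their densities are given by the same formulas, with $g_0$ and $g_1$ replaced by their densities. Their Khoudraji product, with square roots taken coordinatewise, is
$$
C_\theta(u)=C^{(1)}(\sqrt u)\,C^{(2)}_\theta(\sqrt u),\qquad\theta\in[0,1/2]. \tag{4}
$$

**Proposition 5 (Products of two copulas).** *In model (4), let the estimator know $\Gamma$, and average risks over $\Gamma$. Some estimator has mean squared error at most $K/k$ at every $\theta$, from a single observation. Under the noisy parity assumption, every polynomial-time estimator using polynomially many observations has maximum risk at least $1/16-o(1)$.*

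Again, $1/16$ is the maximum risk of a constant estimator. Both propositions are proved in Appendix A.5.

### 4.2 Estimation from ranks

Lower bounds for known margins apply to ranks. The following result, proved in Appendix A.6, shows that the ranks retain the information that fast estimators fail to extract.

**Proposition 6 (Ranks).** *If $N\le\varepsilon^2n/(\Lambda^2\log m)$, then (3) also holds for $q$-node estimators that use the sample only through its ranks. In the models constructed for Theorem 3, some rank-based estimator has mean squared error at most $p(k)/n$ at every $\theta$, for a polynomial $p$.*

### 4.3 Relationship with Okhrin and Zografos

In (2), and in the models constructed for Theorem 3, the ratio $C_\theta/\Pi$ is affine in $\theta$ and bounded away from zero and infinity. Its derivative in $\theta$ is bounded and not identically zero. These models therefore satisfy conditions (C1)–(C5) of Okhrin and Zografos (2026) at interior parameter values, for Lebesgue measure and every $a>0$.

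Table 1 applies Theorem 1 to several criteria. No power, integration measure or quadrature rule can guarantee a fixed positive efficiency with $o(n2^m)$ nodes. If one-way functions exist, Theorem 3 also excludes any general polynomial-time remedy based on the formula, such as analytic integration of (1).

**Table 1.** Upper bounds on the efficiency guaranteed over $\mathcal S$, up to a factor $1+O(\varepsilon)$ and an additive term $O\{\log n/(\varepsilon^2n)\}$.

| Criterion | Nodes | Efficiency at most |
|---|---|---|
| Eguchi–Kato divergences | $n$ | $2^{-m}$ |
| Pairwise likelihood | $2nm(m-1)$ | $2m(m-1)2^{-m}$ |
| Cumulative power criterion, any $a$ and $\mu$ | $q$ | $q/(n2^m)$ |
| Inclusion–exclusion at every observation | $n2^m$ | $1$ (attained) |

## 5 Concluding remarks

For a general-purpose method, the Fisher information in one observation costs $2^m$ evaluations of the distribution function. For a method tailored to the model, a closed-form distribution function can leave estimation as hard as it is for an arbitrary simulator.

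These are worst-case statements. The class in Theorem 1 grows with $n$, and a fixed model may need far fewer nodes as $n\to\infty$. The hard models are constructed for the purpose, and we claim no hardness for the Gumbel, Clayton or Frank families. The results show that an efficiency guarantee in high dimension must use structure beyond regularity and a tractable CDF. It remains to determine which familiar families with intractable densities have such structure.

## Appendix A Proofs of the results

### A.1 A curve of rank-one matrices

**Lemma A.1.** *Let $1/\eta\ge2$ be an integer. There are splines $\sigma:[0,1]\to[-1,1]$ and $\alpha,\beta:[0,1]\to\mathbb R^2$, of degree at most three, with rational coefficients and $O(\eta^{-3})$ rational knots, such that $w=\alpha\beta^\top$ is continuously differentiable and the following hold.*

*(a) $\sigma(1-t)=-\sigma(t)$, and $|\sigma|=1$ outside a set of measure at most $\eta$.*

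*(b) Both $w$ and $w'$ vanish at $0$ and $1$.*

*(c) The derivative has the form*
$$
w'=\begin{pmatrix}\sigma&e_1\\e_2&\sigma\end{pmatrix},\qquad|e_1|,|e_2|\le\eta,
$$
*and its entries are Lipschitz with constant $96\eta^{-4}$.*

*Proof.* Divide $[\eta/4,1-\eta/4]$ into $12\eta^{-3}$ intervals of equal length $\Delta\in[\eta^3/24,\eta^3/12]$. On each interval take the trapezoid of height one that vanishes at the endpoints and has two ramps of length $\eta\Delta/4$. Let $\sigma$ equal these trapezoids with alternating signs, and zero elsewhere. Then (a) holds and $\sigma$ is $96\eta^{-4}$-Lipschitz. The function $\varphi(t)=\int_0^t\sigma$ vanishes outside $[\eta/4,1-\eta/4]$ and satisfies $|\varphi|\le\eta^3/12$.

Put $\chi(t)=3x^2-2x^3$ with $x=\min\{1,4t/\eta,4(1-t)/\eta\}$. Then $\chi\varphi=\varphi$, $|\chi'|\le6/\eta$, and $\chi'$ is $96\eta^{-2}$-Lipschitz. With $\kappa=\eta^2/6$, set
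$$
\alpha=\begin{pmatrix}\chi\\\varphi/\kappa\end{pmatrix},\qquad
\beta=\begin{pmatrix}\varphi\\\kappa\end{pmatrix},\qquad\text{so that}\qquad
w=\begin{pmatrix}\varphi&\kappa\chi\\\varphi^2/\kappa&\varphi\end{pmatrix}.
$$
Property (b) is immediate. The functions $e_1=\kappa\chi'$ and $e_2=2\varphi\sigma/\kappa$ are bounded by $\eta$. Their Lipschitz constants are at most $16$ and $12\eta^{-2}+96\eta^{-3}$, which proves (c). $\square$

### A.2 Proof of Theorem 1

In model (2), the answer at a node $u$ is equivalent to the number $H(u)$.

**Upper bound.** Let $N_0=\lfloor N\rfloor\ge1$. For each $i\le N_0$, choose a cube in $[0,1]^m$ of side $1/(n\Lambda)$ that contains $U_i$. The values of $H$ at its $2^m$ vertices give the average $\tilde s_i$ of $s$ over the cube, and $|\tilde s_i-s(U_i)|\le1/n$.

By (S1)–(S3), $|E_\theta s(U)-\theta|\le1/n$ and $E_\theta s(U)^2\le1+K\varepsilon$. The mean of the $\tilde s_i$ therefore has root mean squared error at most $(1+K\varepsilon)N_0^{-1/2}+2/n$. Since $1/n\le\varepsilon N_0^{-1/2}$, the upper bound follows.

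For the lower bound we draw the model at random and bound the Fisher information in everything that the estimator sees.

**Step 1: a random function on one cell.** Apply Lemma A.1 with $\eta=1/\lceil m/\varepsilon\rceil$, and put $D=2^m$. For $v\in[0,1]^m$ define the $D\times D$ matrices
$$
W(v)=\bigotimes_{j=1}^mw(v_j),\qquad\dot W(v)=\bigotimes_{j=1}^mw'(v_j).
$$
Then
$$
W(v)=\int_{[0,v]}\dot W,\qquad\operatorname{rank}W(v)\le1,\qquad\|\dot W(v)\|_{\rm op}\le(1+\eta)^m\le e^\varepsilon. \tag{A1}
$$
Let $\gamma$ be the law of a $D\times D$ matrix $\xi$ with independent standard normal entries. Using the Frobenius inner product, put $s_\xi(v)=D^{-1/2}\langle\xi,\dot W(v)\rangle$.

Write $w'=\sigma E_0+e_1E_1+e_2E_2$, where $E_0$ is the identity and $E_1,E_2$ are the off-diagonal matrix units. For $\omega\in\{0,1,2\}^m$, let $|\omega|$ be its number of nonzero entries, and set
$$
g_\omega=D^{-1/2}\Big\langle\xi,\bigotimes_jE_{\omega_j}\Big\rangle,\qquad T(\xi)=\sum_\omega\eta^{|\omega|}|g_\omega|.
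$$
Expanding $\dot W$ shows that $|s_\xi|\le T$ and that $s_\xi$ is $96m\eta^{-5}T$-Lipschitz for $\|\cdot\|_\infty$.

Each $g_\omega$ is centered normal with variance at most one. The weights $\eta^{|\omega|}$ sum to $(1+2\eta)^m\le\sqrt2$. Jensen's inequality therefore gives $E_\gamma\exp(T^2/8)\le\sqrt2$. With $b=8\sqrt{\log n}$, the Markov and Cauchy–Schwarz inequalities give
$$
\gamma(T>b)\le Kn^{-8},\qquad E_\gamma\{T^2\mathbf 1(T>b)\}\le Kn^{-4}. \tag{A2}
$$

Let $\gamma_*$ be $\gamma$ conditioned on $T\le b$, and put $\iota=E_{\gamma_*}\int s_\xi^2$. By Lemma A.1,
$$
E_\gamma\int s_\xi^2=\Big(\frac12\int_0^1\|w'\|_F^2\Big)^m\in\big[(1-\eta)^m,(1+\eta^2)^m\big].
$$
Together with (A2), this yields $\iota=1+O(\varepsilon)$. We take $\varepsilon_0$ small enough that $\iota\ge1/2$, so that $\iota^{-1/2}b\le B$.

**Step 2: a random model.** Divide the unit cube into $L^m\ge n^4$ equal cells, where $L=\lceil n^{4/m}\rceil$. Write a point of cell $c\in\{0,\ldots,L-1\}^m$ as $u=(c+v)/L$. Draw independent matrices $\xi_c\sim\gamma_*$ and define
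$$
s(u)=\iota^{-1/2}s_{\xi_c}(v).
$$
Condition (S1) holds because $\int_0^1w'=0$. The function $s$ vanishes on cell boundaries. Hence Step 1, with $L\le2n^{4/m}$ and $\eta^{-1}\le2m/\varepsilon$, gives (S2). Finally, $\int s^2$ is an average of $L^m$ independent variables with mean one and variance at most $K$. Chebyshev's inequality gives
$$
P(s\notin\mathcal S)\le Kn^{-2}. \tag{A3}
$$

Let $u$ lie in cell $c$. Any other cell that meets $[0,u]$ in positive volume is traversed completely in some coordinate, and so contributes zero to $H(u)$. Consequently
$$
H(u)=L^{-m}(\iota D)^{-1/2}\langle\xi_c,W(v)\rangle .
$$
Thus a node reveals the inner product of a single $\xi_c$ with a matrix of rank at most one.

**Step 3: the likelihood of the transcript.** Fix an estimator. We may assume that it takes values in $[-\delta,\delta]$, and we extend it arbitrarily to answers that do not arise from $\mathcal S$. Independently of $s$, give $\theta$ the prior density $\delta^{-1}\cos^2\{\pi\theta/(2\delta)\}$, whose Fisher information is $\pi^2\delta^{-2}$. Let $\bar R$ be the risk averaged over $\theta$ and $s$. By (A3), the maximum risk over $\mathcal S$ is at least $\bar R-K\delta^2n^{-2}$.

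Every cell has probability $L^{-m}$ for all $s$ and $\theta$. The cells containing the observations are therefore independent of $(s,\theta)$, and they are distinct with probability at least $1-n^{-2}$. Condition on a list of distinct cells, on the matrices in all other cells, and on the seed. This leaves the prior of $\theta$ unchanged.

Let $\xi_i$ be the matrix in the cell of $U_i$, and let $V_i$ be the local coordinate of $U_i$. Given $\theta$, the pairs $(\xi_i,V_i)$ are independent with law
$$
(1+\theta S_i)\,\gamma_*(d\xi_i)\,dV_i,\qquad S_i=\iota^{-1/2}s_{\xi_i}(V_i).
$$
Call their joint law $\mathbb P_\theta$. The estimator is a function of the transcript $\mathcal F$, which consists of $V_1,\ldots,V_n$ and the answers. Let $q_i$ be the number of nodes placed in the cell of $U_i$, and put $\rho_i=\min(q_i/D,1)$. Then
$$
\sum_{i=1}^n\rho_i\le N. \tag{A4}
$$

Under $\mathbb P_0$, the $\xi_i$ are conditionally independent given $\mathcal F$. Indeed, they are independent given the $V_i$. Each answer then conditions on a function of one $\xi_i$, with the index and the function determined by the past, and this preserves a product law.

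Let $M_i=E_0(S_i\mid\mathcal F)$, chosen as a function of the transcript that is everywhere bounded by $B$. By conditional independence, the likelihood of the transcript relative to $\mathbb P_0$ is $\prod_i(1+\theta M_i)$. Differentiating its logarithm twice gives the Fisher information
$$
\mathcal I(\theta)=\sum_iE_\theta\frac{M_i^2}{(1+\theta M_i)^2}\le(1+K\varepsilon)\sum_iE_\theta M_i^2. \tag{A5}
$$

**Step 4: passing to a Gaussian matrix.** Fix $i$ and $\theta$. Let $\mathbb Q$ be obtained from $\mathbb P_\theta$ by giving the $i$th pair the law $\gamma(d\xi_i)\,dV_i$. Put $A=\{T(\xi_i)\le b\}$. Then
$$
\frac{d\mathbb P_\theta}{d\mathbb Q}=\frac{\mathbf 1_A(1+\theta S_i)}{\gamma(T\le b)},
$$
which lies between $1-\varepsilon$ and $1+K\varepsilon$ on $A$. Hence
$$
E_\theta M_i^2\le(1+K\varepsilon)E_{\mathbb Q}M_i^2,\qquad
E_{\mathbb Q}\rho_i\le(1+K\varepsilon)E_\theta\rho_i+Kn^{-8}. \tag{A6}
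$$

The law $\mathbb Q(\cdot\mid A)$ has density $\prod_{l\ne i}(1+\theta S_l)$ relative to $\mathbb P_0$. Conditional independence therefore gives $E_{\mathbb Q}\{\mathbf 1_AM_i(M_i-S_i)\}=0$. On $A^c$ we have $|M_i(M_i-S_i)|\le KT(\xi_i)^2$. Put $\widetilde M_i=E_{\mathbb Q}(S_i\mid\mathcal F)$. By (A2),
$$
E_{\mathbb Q}M_i^2\le E_{\mathbb Q}(M_iS_i)+Kn^{-4}=E_{\mathbb Q}(M_i\widetilde M_i)+Kn^{-4}.
$$
Since $2M_i\widetilde M_i\le M_i^2+\widetilde M_i^2$, it follows that
$$
E_{\mathbb Q}M_i^2\le E_{\mathbb Q}\widetilde M_i^2+Kn^{-4}.
$$

**Step 5: the rank inequality.** Work under $\mathbb Q$, and additionally reveal all $\xi_l$ with $l\ne i$. By Jensen's inequality, this can only increase the second moment of the conditional mean of $S_i$. Given these matrices and $V_1,\ldots,V_n$, the matrix $\xi_i$ is standard normal, and
$$
S_i=\langle\xi_i,J\rangle,\qquad J=(\iota D)^{-1/2}\dot W(V_i).
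$$

Let $\mathsf P_t$ be the orthogonal projection onto the span of the matrices $W(v)$ used in this cell by the first $t$ nodes. It is determined by the first $t-1$ answers. By induction, given the first $t$ answers, $\mathsf P_t\xi_i$ is known and the remainder of $\xi_i$ is standard normal on the orthogonal complement.

The conditional mean of $S_i$ is thus the martingale $\langle\mathsf P_t\xi_i,J\rangle$. Its increments have conditional variances $\|\mathsf P_tJ\|_F^2-\|\mathsf P_{t-1}J\|_F^2$. Therefore $E_{\mathbb Q}\widetilde M_i^2\le E_{\mathbb Q}\|\mathsf P_qJ\|_F^2$.

The matrix $X=\mathsf P_qJ$ is a linear combination of $q_i$ matrices of rank at most one. Its rank is therefore at most $\min(q_i,D)=D\rho_i$. Writing $\|\cdot\|_*$ for the sum of the singular values,
$$
\|X\|_F^2=\langle X,J\rangle\le\|X\|_*\|J\|_{\rm op}\le\sqrt{D\rho_i}\,\|X\|_F\|J\|_{\rm op}.
$$
By (A1),
$$
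\|\mathsf P_qJ\|_F^2\le D\rho_i\|J\|_{\rm op}^2\le(1+K\varepsilon)\rho_i. \tag{A7}
$$
A derivative of $H$ in $j$ distinct coordinates is an inner product with a matrix of rank at most $2^j$. So (A7) remains valid when such a derivative is charged as $2^j$ nodes.

**Step 6: conclusion.** Combining (A4)–(A7) with the last display of Step 4 gives
$$
\mathcal I(\theta)\le(1+K\varepsilon)N+Kn^{-3}\qquad\text{for all }|\theta|\le\delta .
$$
The van Trees inequality (Gill and Levit 1995) bounds the Bayes mean squared error below by the reciprocal of the average Fisher information plus the information of the prior. It applies here because the likelihood is a positive polynomial in $\theta$ with bounded coefficients and the prior vanishes at $\pm\delta$.

Averaging over the conditioning in Step 3, we obtain
$$
\bar R\ge\frac{1-n^{-2}}{(1+K\varepsilon)N+Kn^{-3}+\pi^2\delta^{-2}}\ge\frac{1-K\varepsilon}{N+\pi^2\delta^{-2}} .
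$$
Finally, $\delta^2n^{-2}(N+\pi^2\delta^{-2})\le K/n\le K\varepsilon$. The correction $K\delta^2n^{-2}$ from Step 3 is therefore absorbed in the numerator. $\square$

### A.3 Proof of Theorem 2

We write the circuit as a sum over bits on its wires, as is standard in counting complexity (Valiant 2008). The maps $\mathcal E$ and $\mathcal D$ play the roles of the simulator and decoder of a randomized encoding (Applebaum et al. 2006).

**Step 1: a multilinear form.** Regard the circuit as a directed acyclic graph without isolated vertices. Its vertices are the inputs, the gates and $d$ outputs. Each output has one incoming wire, so $d\le\ell$. Attach to each wire $e$ a bit $b_e$ at its tail and a bit $b'_e$ at its head.

For $2\times2$ matrices $X_e$ and functions $t_i:\{0,1\}\to\mathbb R$, define
$$
Z_\theta(X,t)=\sum_{b,b'\in\{0,1\}^\ell}\ \prod_eX_e(b_e,b'_e)\prod_v\Phi_v .
$$
The vertex factors are as follows.

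- For an input $v$, $\Phi_v$ is the probability that its bit equals $b_e$ on every outgoing wire.
- For a gate $v$, $\Phi_v$ is the indicator that every outgoing $b_e$ equals the gate applied to the incoming bits $b'$.
- For output $i$, with incoming wire $e$, $\Phi_v=t_i(b'_e)$.

This form is linear in each $X_e$ and each $t_i$, and affine in each $\pi_v(\theta)$. It has three further properties.

*(Z1)* If $X_e=x_ey_e^\top$ for every $e$, then $Z_\theta$ is a product over vertices of sums of at most four terms. Indeed, each summation bit then belongs to a single vertex. For example, a gate computing $f$ contributes
$$
\sum_z\ \prod_{e\text{ incoming}}y_e(z_e)\prod_{e\text{ outgoing}}x_e\{f(z)\}.
$$

*(Z2)* If every $X_e$ is the identity, then $b=b'$ and the gate constraints force a correct computation. Hence $Z_\theta=E_\theta\prod_it_i(Y_i)$.

*(Z3)* Suppose that the entries of all $X_e$ and $X'_e$ are bounded by one in absolute value, that corresponding entries differ by at most $\rho$, and that $|t_i|\le2$. Termwise comparison gives $|Z_\theta(X,t)-Z_\theta(X',t)|\le4^\ell2^d\ell\rho$.

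**Step 2: the formula.** Put $h=5\ell+r+1$ and $m=d\ell h$, and apply Lemma A.1 with $\eta=1/(rm)$. Index the coordinates as $u_{iej}$, where $i\le d$, $e$ is a wire and $j\le h$. The coordinates with a given $i$ form block $i$. With $\varphi(t)=\int_0^t\sigma$, write
$$
\Pi_i=\prod_{e,j}u_{iej},\qquad\varphi_i=\prod_{e,j}\varphi(u_{iej}),\qquad\sigma_i=\prod_{e,j}\sigma(u_{iej}).
$$
Let $X^{(i)}_e$ be the entrywise product of the matrices $w(u_{ie1}),\ldots,w(u_{ieh})$. It is the outer product of the entrywise products of the corresponding vectors $\alpha$ and $\beta$. Put
$$
t^{(i)}_l(y)=\begin{cases}\Pi_l,&l<i,\\(-1)^y,&l=i,\\\Pi_l+(-1)^y\varphi_l,&l>i,\end{cases} \tag{A8}
$$
and define
$$
C_\theta(u)=\Pi(u)+(1-2^{-r})\sum_{i=1}^dZ_\theta\big(X^{(i)},t^{(i)}\big). \tag{A9}
$$
Property (Z1) proves part 1.

**Step 3: the density.** When fully expanded, the $i$th summand in (A9) is a linear combination of products with one factor for each coordinate. Each factor is continuously differentiable and vanishes at zero. The summand is therefore the integral over $[0,u]$ of its mixed derivative, which is $Z_\theta(\dot X^{(i)},\dot t^{(i)})$. Here $\dot X_e^{(i)}$ is the entrywise product of the matrices $w'(u_{iej})$, and $\dot t^{(i)}$ is (A8) with $\Pi_l$ replaced by $1$ and $\varphi_l$ by $\sigma_l$.

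Both diagonal entries of $\dot X^{(i)}_e$ equal $\prod_j\sigma(u_{iej})$. Its off-diagonal entries are at most $\eta^h\le2^{-h}$ in absolute value. Deleting them and applying (Z2) and (Z3) gives
$$
\Big|Z_\theta(\dot X^{(i)},\dot t^{(i)})-E_\theta\Big[(-1)^{Y_i}\sigma_i\prod_{l>i}\{1+(-1)^{Y_l}\sigma_l\}\Big]\Big|\le4^\ell2^d\ell\,2^{-h}.
$$
The sum of these errors over $i$ is at most $2^{5\ell-h}=2^{-r-1}$. Now use the identity $1+\sum_ix_i\prod_{l>i}(1+x_l)=\prod_i(1+x_i)$. The mixed derivative $c_\theta$ of (A9) satisfies
$$
\big|c_\theta-2^{-r}-(1-2^{-r})c^*_\theta\big|\le2^{-r-1},\qquad c^*_\theta=E_\theta\prod_{i=1}^d\{1+(-1)^{Y_i}\sigma_i\}\ge0. \tag{A10}
$$
Thus $c_\theta\ge2^{-r-1}$. It is Lipschitz because it is a polynomial in Lipschitz functions.

Since $w(1)=0$, the $i$th summand of (A9) vanishes when any coordinate in block $i$ equals one. Every block has at least two coordinates. So all summands vanish when all coordinates but one equal one, and the margins of $C_\theta$ are uniform. Hence $C_\theta$ is a copula and part 2 holds.

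**Step 4: the two maps.** Given $y$, let $\mathcal E$ draw the blocks independently, block $i$ having density $1+(-1)^{y_i}\sigma_i$. To do this, draw a uniform block and keep it with probability $\{1+(-1)^{y_i}\sigma_i\}/2$. Otherwise replace its first coordinate $t$ by $1-t$. By Lemma A.1(a), the reflection changes the sign of $\sigma_i$, so the resulting density is the required one.

For $Y\sim P_\theta$, the vector $\mathcal E(Y)$ has density $c^*_\theta$. By (A10), its total variation distance from $C_\theta$ is at most $2^{1-r}$. This proves part 3.

If $|\sigma_i(u)|=1$ for all $i$, let $\mathcal D(u)$ be the vector $y$ with $(-1)^{y_i}=\sigma_i(u)$. Otherwise let it be an erasure. The density of $\mathcal E(y)$ vanishes wherever $\mathcal D$ returns a vector other than $y$. By the reflection symmetry, the probability of no erasure is
$$
\operatorname{Leb}\{|\sigma|=1\}^m\ge1-m\eta=1-1/r
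$$
for every $y$. This proves part 4.

The function $\sigma$ has a polynomial Lipschitz constant and polynomially many knots. Truncating the coordinates after polynomially many digits therefore changes the decisions made by either map with exponentially small probability. $\square$

### A.4 Proof of Theorem 3

**Construction.** Suppose that one-way functions exist, and let $G$ be the generator from Section 2.2. Consider the simulator that outputs $G(x)$, for uniform $x$, with probability $\theta$, and otherwise outputs a uniform string of length $d=2k$. Apply Theorem 2 with $r=k+2$. Only one input probability depends on $\theta$, so the resulting sequence is linear. It is explicit by parts 1 and 3, and its densities are strictly positive and Lipschitz by part 2.

To prove (i), define
$$
\psi(u)=\sum_{y\in\operatorname{range}(G)}\ \prod_{i=1}^d\max\{(-1)^{y_i}\sigma_i(u),0\}.
$$
As a function of $(\sigma_1,\ldots,\sigma_d)$, this is continuous, and on each orthant it equals either zero or $\prod_i|\sigma_i|$. Hence $0\le\psi\le1$, and $\psi$ is Lipschitz with constant $96m\eta^{-4}$, which is polynomial in $k$.

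We have $\psi=1$ whenever $\mathcal D$ returns a string in the range of $G$. Parts 3 and 4 of Theorem 2 therefore give $E_1\psi\ge1-1/r-2^{1-r}\ge0.91$. At $\theta=0$ we have $c^*_0=1$, and under this density all sign patterns are equally likely. Thus $E_0\psi\le2^{-k}+2^{1-r}\le0.01$.

Let $\bar U$ be the midpoint of the dyadic cube of side $2^{-t}$ that contains $U$. Choose $2^t$ polynomial in $k$ and large enough that $|\psi(\bar U)-\psi(U)|\le0.1$. Put $a_\theta=E_\theta\psi(\bar U)$. This is affine in $\theta$, and $a_1-a_0\ge1/2$. The estimator
$$
\widehat\theta=\frac{n^{-1}\sum_{i}\psi(\bar U_i)-a_0}{a_1-a_0} \tag{A11}
$$
is unbiased and has variance at most $1/n$. This proves (i).

To prove (ii), take a polynomial-time estimator and clip it to $[0,1]$. Given $n(k)$ strings, apply $\mathcal E$ to each, run the estimator, and output one with probability $\widehat\theta$. Replacing the strings one at a time shows that $n(k)$ independent outputs of $G$ are indistinguishable from $n(k)$ uniform strings. The simulation errors are exponentially small, so $E_1\widehat\theta-E_0\widehat\theta\to0$. Therefore
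$$
\max_{\theta\in\{0,1\}}E_\theta(\widehat\theta-\theta)^2\ge\max\{E_0\widehat\theta,\ 1-E_1\widehat\theta\}^2\ge\frac14-o(1).
$$

**Converse.** Suppose that an explicit sequence satisfies (i) and (ii). For $\theta\in\{0,1\}$, let $\Xi_{k,\theta}$ be the law of a batch of $100$ independent outputs of the sampler, with the polynomial number of digits in (i).

By (i) and Markov's inequality, thresholding the estimator at $1/2$ identifies either endpoint from $100$ observations with error probability at most $0.04$. The total variation distance between $\Xi_{k,0}$ and $\Xi_{k,1}$ is thus at least $0.92-o(1)$.

Suppose that a polynomial-time test distinguished these laws with advantage at least $1/p(k)$ for infinitely many $k$, where $p$ is a polynomial. Apply the test to $kp(k)^2$ batches of data and to equally many simulated batches from each endpoint. Return the endpoint whose acceptance frequency is closer to that of the data. By Chebyshev's inequality, the risk at both endpoints tends to zero along those $k$. This contradicts (ii).

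The two sequences of laws are therefore computationally indistinguishable. The theorem of Goldreich (1990) now gives a one-way function. $\square$

### A.5 Proofs of Propositions 4 and 5

**Proof of Proposition 4.** Take $U\sim C_{k,\theta}$ and $\bar U$ from Appendix A.4. Put $\Psi_0=1$ and $\Psi_j=1+(2\bar U_j-1)/k$ for $1\le j\le m$, so that $E\Psi_j=1$. Let $\Psi^{(i)}$ be independent copies of $\Psi$, and let $\tau_1<\tau_2<\cdots$ be the points of an independent unit Poisson process.

By the spectral construction of de Haan (1984), $X=\max_i\Psi^{(i)}/\tau_i$ is max-stable with unit Fréchet margins. Its stable tail dependence function is
$$
x\mapsto E\max_jx_j\Psi_j=\int_0^\infty\big\{1-P(x_j\Psi_j\le y\text{ for all }j)\big\}\,dy .
$$
The integrand is a step function with at most $2^tm+1$ jumps. Each probability in it is zero or a value of $C_{k,\theta}$ at a dyadic point. The integral is therefore exactly computable in polynomial time.

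The ratio $\tau_1/\tau_2$ is uniform. With probability at least $1-2/k$ it is at most $(k-1)/(k+1)$, and then $X_j/X_0=\Psi^{(1)}_j$ for all $j$. On this event $X$ determines the first copy of $\bar U$. Apply (A11) to the vectors recovered in this way, clipped to the unit cube. Its bias is at most $4/k$ and its variance is at most $1/n$.

Conversely, terms with $\tau_i>3\tau_1$ never affect $X$. So $X$ is determined by its first $k$ terms except with probability $P(\tau_1/\tau_{k+1}\ge1/3)=(2/3)^k$. An observation from the extreme-value copula can thus be simulated in polynomial time from $k$ observations of $C_{k,\theta}$, with exponentially small error and without knowledge of $\theta$. Property (ii) transfers. $\square$

**Proof of Proposition 5.** The construction uses the fact that a maximum hides which of two sources produced it. The corresponding idea in cryptography is due to Alpern and Schneider (1983).

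The functions $g_0$ and $g_1$ are the CDFs of the uniform laws on the two off-diagonal quarters $Q_0,Q_1$ of the unit square. The two factors in (4) can be sampled as follows.

- For $V\sim C^{(1)}$, draw $x$ uniformly from $\{0,1\}^k$. For each entry $e$ in column $j$, draw bits $b_{e1},\ldots,b_{ek}$ uniformly subject to having parity $x_j$. Draw $V_{et}$ uniformly on $Q_{b_{et}}$.
- For $V'\sim C^{(2)}_\theta$, draw independent bits $z_i$ that equal one with probability $(1-\theta)/2$. Draw all bits $b'_{et}$ in row $i$ uniformly subject to having total parity $z_i$. Draw $V'_{et}$ uniformly on $Q_{b'_{et}}$.

Each individual bit is fair, so both factors are copulas. For independent $V$ and $V'$, the coordinatewise square of $V\vee V'$ has CDF (4).

Put $d_{et}=b_{et}\oplus b'_{et}$. If $d_{et}=1$, the pair $V_{et}\vee V'_{et}$ is uniform on $[1/2,1]^2$, whatever the value of $b_{et}$. If $d_{et}=0$, it is the maximum of two uniform points of $Q_{b_{et}}$. An observation therefore determines all $d_{et}$. It also determines their row parities, which form the vector $Y=\Gamma x\oplus z$.

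For the upper bound, put $\widehat\theta=\max_{x'}(1-2|Y\oplus\Gamma x'|/k^2)$, where $|\cdot|$ is the Hamming weight. The term $x'=x$ has mean $\theta$ and variance at most $k^{-2}$. Every other term is an average of $k^2$ independent fair signs. By Hoeffding's inequality and a union bound, the largest square of these other terms has expectation at most $K/k$. Since $\theta\ge0$, the mean squared error is at most $K/k$.

For the lower bound, we simulate an observation from $(\Gamma,Y)$. Given $(x,z,b)$, the array $(d_{et})$ is uniform subject to having row parities $Y$. It is therefore independent of $b$ given $(x,z)$. Except with probability at most $k^32^{1-k}$, every entry $e$ has some $d_{et}=1$. In that case the exposed bits $\{b_{et}:d_{et}=0\}$ are independent and fair, given $x$, $z$ and $(d_{et})$.

We can thus draw the array $(d_{et})$, then fair exposed bits, and then the pairs. This reproduces the observation with exponentially small error and does not use $\theta$.

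At $\theta=0$ the vector $Y$ is uniform, and at $\theta=1/2$ it has the noisy parity law. Both laws can be sampled given $\Gamma$. Their indistinguishability therefore extends to polynomially many observations, by replacing one observation at a time. As in Appendix A.4, a polynomial-time estimator clipped to $[0,1/2]$ has asymptotically equal means at the two endpoints. Its maximum risk is at least $1/16-o(1)$. $\square$

### A.6 Proof of Proposition 6

Let $\widehat U_{ij}$ be the rank of $U_{ij}$ in coordinate $j$, divided by $n+1$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) bounds the probability that an empirical margin deviates by more than $x$ by $2e^{-2nx^2}$. A union bound over the margins gives
$$
E\max_i\|\widehat U_i-U_i\|_\infty^2\le K\log m/n .
$$

Replace $U_i$ by $\widehat U_i$ in the estimator of Appendix A.2. Its root mean squared error increases by at most $K\Lambda\sqrt{\log m/n}\le K\varepsilon N^{-1/2}$. This preserves the upper bound in (3). The lower bound holds because rank-based estimators form a subclass.

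For the second statement, use (A11) with $\psi(\widehat U_i)$ in place of $\psi(\bar U_i)$ and with $a_\theta=E_\theta\psi(U)$. Its root mean squared error is at most $n^{-1/2}\{1+Km\eta^{-4}\sqrt{\log m}\}$. The factor in braces is polynomial in $k$. $\square$

## References

Alpern, B., Schneider, F.B. (1983). Key exchange using 'keyless cryptography'. *Information Processing Letters* 16, 79–81.

Applebaum, B., Ishai, Y., Kushilevitz, E. (2006). Cryptography in NC⁰. *SIAM Journal on Computing* 36, 845–888.

Blum, A., Furst, M., Kearns, M., Lipton, R.J. (1994). Cryptographic primitives based on hard learning problems. In *Advances in Cryptology, CRYPTO '93*, 278–291. Springer.

Broadrick, O., Cao, W., Wang, B., Trapp, M., Van den Broeck, G. (2024). Probabilistic circuits for cumulative distribution functions. arXiv:2408.04229.

Castruccio, S., Huser, R., Genton, M.G. (2016). High-order composite likelihood inference for max-stable distributions and processes. *Journal of Computational and Graphical Statistics* 25, 1212–1229.

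de Haan, L. (1984). A spectral representation for max-stable processes. *Annals of Probability* 12, 1194–1204.

Eguchi, S., Kato, S. (2025). Minimum copula divergence for robust estimation. arXiv:2502.16831.

Gill, R.D., Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Goldreich, O. (1990). A note on computational indistinguishability. *Information Processing Letters* 34, 277–281.

Håstad, J., Impagliazzo, R., Levin, L.A., Luby, M. (1999). A pseudorandom generator from any one-way function. *SIAM Journal on Computing* 28, 1364–1396.

Huang, J.C., Frey, B.J. (2011). Cumulative distribution networks and the derivative-sum-product algorithm. *Journal of Machine Learning Research* 12, 301–348.

Kearns, M., Mansour, Y., Ron, D., Rubinfeld, R., Schapire, R.E., Sellie, L. (1994). On the learnability of discrete distributions. In *Proceedings of the 26th ACM Symposium on Theory of Computing*, 273–282.

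Khoudraji, A. (1995). *Contributions à l'étude des copules et à la modélisation de valeurs extrêmes bivariées*. PhD thesis, Université Laval.

Liebscher, E. (2008). Construction of asymmetric multivariate copulas. *Journal of Multivariate Analysis* 99, 2234–2250.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18, 1269–1283.

Novak, E. (1999). Intractability results for positive quadrature formulas and extremal problems for trigonometric polynomials. *Journal of Complexity* 15, 299–316.

Okhrin, O., Zografos, K. (2026). Minimum cumulative power divergence estimation with applications to copulas. arXiv:2611.12203.

Pratt, K. (2019). Waring rank, parameterized and exact algorithms. arXiv:1807.06194.

Ranestad, K., Schreyer, F.-O. (2011). On the rank of a symmetric form. *Journal of Algebra* 346, 340–342.

Silva, R. (2015). Bayesian inference in cumulative distribution fields. arXiv:1511.02796.

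Tsukahara, H. (2005). Semiparametric estimation in copula models. *Canadian Journal of Statistics* 33, 357–375.

Valiant, L.G. (1979). The complexity of computing the permanent. *Theoretical Computer Science* 8, 189–201.

Valiant, L.G. (2008). Holographic algorithms. *SIAM Journal on Computing* 37, 1565–1594.

Vybíral, J. (2020). A variant of Schur's product theorem and its applications. *Advances in Mathematics* 368, 107140.

Wolfowitz, J. (1957). The minimum distance method. *Annals of Mathematical Statistics* 28, 75–88.
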